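# Semi-circular law, sharp norm and strong freeness for Helson matrices of random multiplicative functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a completely multiplicative function whose values at the primes are independent and uniformly distributed, either on $\{\pm1\}$ or on the unit circle. For signs and a fixed integer $h\neq0$, we prove that the $n\times n$ Helson matrix $[f(ij+h)]$ almost surely obeys the semi-circular law and has norm $(2+o(1))\sqrt n$.

More generally, let $g_1,\dots,g_r$ be non-constant integer polynomials with simple nonzero roots, no two of which become proportional after a positive rational dilation of the variable. For signs, assume also that the roots are rational. Then the matrices $n^{-1/2}[f(g_a(ij))]$, all built from the same $f$, almost surely converge strongly to a free semi-circular family (for signs) or a free circular family (for the circle). We also bound the associated Type II sums with the same leading constant as for independent entries.

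## 1. Introduction

A Helson matrix is a matrix $[a(ij)]$ whose entries depend only on the product of the two indices. Such matrices represent Hankel forms on the Hardy space of Dirichlet series [13]. They also govern the Type II sums $\sum\alpha_i\beta_j\,a(ij)$ of prime number theory: the best bound for arbitrary unit vectors $\alpha,\beta$ is the norm of the matrix.

Qiu and Zhen [20] proved the semi-circular law for Helson matrices in which the $a(k)$ are independent copies of a real variable with $2+\varepsilon$ moments. Thus the repetitions in the multiplication table are too rare to disturb Wigner's law.

The randomness that belongs to Dirichlet series is of another kind. There only the values at the primes are independent, and they generate a random multiplicative function $f$. The matrix $[f(ij)]$ has rank one. The principle behind Chowla's conjecture suggests that a shift destroys this structure, and we ask whether $[f(ij+1)]$ behaves like a Wigner matrix. We show that it does, both for the spectral measure and for the extreme eigenvalues.

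The work known to us on this "random Chowla" problem concerns scalar sums. Klurman, Shkredov and Xu [14] proved a central limit theorem for $\sum_{k\le n}f(g(k))$ in the Steinhaus model, and Wang and Xu [22] evaluated the even moments. Models with signs are treated by de la Bretèche, Wang and Xu [7] and by Pylaiev [19]. These results do not control a supremum over coefficients that may depend on $f$. For the additive Hankel matrix $[f(i+j)]$, the estimates of Benatar, Nishry and Rodgers [5] on exponential sums give norm bounds of the form $n^{1/2+o(1)}$.

On the matrix side, the constant $2$ for bounded independent entries is due to Füredi and Komlós [10]. Strong convergence of independent GUE matrices is due to Haagerup and Thorbjørnsen [11]. Both now extend to large classes of sums of independent matrices [1, 2, 6]. Our entries are monomials of unbounded degree in the $f(p)$, and changing $f(2)$ alone changes a positive proportion of them. General inequalities for matrix chaos [3] apply to polynomial entries, but lose factors that grow with the degree.

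### 1.1. Statement of the main results

Throughout, $f$ is completely multiplicative and the values $f(p)$ are independent. They are uniform on $\{\pm1\}$ in the *sign case*, also called extended Rademacher, and uniform on the unit circle in the *Steinhaus case*. We set $f(0)=0$ and $f(-k)=f(k)$.

As in [20], $\widehat\mu(M)$ is the empirical eigenvalue distribution of a symmetric matrix $M$, and $\gamma_{sc}$ is the semi-circular law on $[-2,2]$. We write $[n]=\{1,\dots,n\}$.

**Theorem 1.1.** *Fix an integer $h\ne0$. Let $H_n=[f(ij+h)]_{i,j\le n}$ in the sign case, and $H_n=[\sqrt2\,\mathrm{Re}f(ij+h)]_{i,j\le n}$ in the Steinhaus case. Almost surely, $\widehat\mu(H_n/\sqrt n)$ converges weakly to $\gamma_{sc}$, and the largest and smallest eigenvalues of $H_n/\sqrt n$ converge to $2$ and $-2$.*

This is a special case of a theorem on several matrices. We say that $g_1,\dots,g_r\in\mathbb Z[t]$ satisfy the *$G$-condition* if:

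- **(G1)** each $g_a$ is non-constant, has only simple roots, and satisfies $g_a(0)\neq0$;
- **(G2)** for $a\neq b$ and $\rho\in\mathbb Q_{>0}$, the polynomial $g_b(t)$ is not a constant multiple of $g_a(\rho t)$;
- **(G3)** in the sign case, all the roots are rational.

Put
$$H_n^{(a)}=[f(g_a(ij))]_{i,j\le n},\qquad \mathbf H_n=n^{-1/2}\big(H_n^{(1)},\dots,H_n^{(r)}\big).$$
Let $\mathbf s=(s_1,\dots,s_r)$ be a free family of variance one in a $C^*$-algebra with faithful trace $\tau$. It is semi-circular in the sign case and circular in the Steinhaus case.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O_C(n^{-C})$ for every $C$. By the Borel–Cantelli lemma, it then almost surely holds for all large $n$.

**Theorem 1.2.** *Assume the $G$-condition. There is $c>0$, depending only on $\max_a\deg g_a$, such that for every non-commutative $*$-polynomial $P$ and every $A\ge1$, w.o.p.*
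$$\max_{x\le n}\big|P(\mathbf H_n)_{xx}-\tau(P(\mathbf s))\big|\le n^{-c},\qquad \|P(\mathbf H_n)\|\le\|P(\mathbf s)\|+(\log n)^{-A}.$$
*In particular, almost surely $\mathbf H_n$ converges strongly to $\mathbf s$: for every $P$,*
$$\tfrac1n\mathrm{Tr}\,P(\mathbf H_n)\to\tau(P(\mathbf s)),\qquad \|P(\mathbf H_n)\|\to\|P(\mathbf s)\|.$$

The upper bound survives the insertion of weights. The main term below is the one found by Bandeira and van Handel [4] for independent entries.

**Theorem 1.3.** *Let $g$ satisfy (G1) and (G3), and let $A\geq1$. Uniformly over deterministic complex weights $|\theta_{ij}|\le1$, w.o.p.*
$$\big\|[\theta_{ij}f(g(ij))]_{i,j\le n}\big\|\le\max_i\Big(\sum_j|\theta_{ij}|^2\Big)^{1/2}+\max_j\Big(\sum_i|\theta_{ij}|^2\Big)^{1/2}+\frac{\sqrt n}{(\log n)^A}.$$
*In particular, almost surely as $N\to\infty$, uniformly in $M\le N$ and in all complex coefficients,*
$$\Big|\sum_{i\le M}\sum_{j\le N}\alpha_i\beta_jf(g(ij))\Big|\le(1+o(1))\big(\sqrt M+\sqrt N\big)\|\alpha\|_2\|\beta\|_2 .$$

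By Theorem 1.2, the last bound is asymptotically attained when $M=N$.

### 1.2. Outline of the proofs

- **Step 1. Passing to a graph (§2.4).** The matrix acts on $L^2$ of the probability space as the adjacency operator of a graph. Its edges are $(x,Q)\to(y,Q\,g(xy))$, where $Q$ is a positive rational number, taken modulo squares in the sign case. To control high moments, it suffices to bound this operator on vertices $(x,Q)$ where $Q$ has polylogarithmically many prime factors.

- **Step 2. Removing irregular entries (Lemma 3.2, Proposition 4.1).** We discard entries with very many prime factors and, in the sign case, entries with a large square factor. They are sparse in every row and column, and every such sparse set contributes $o(\sqrt n)$ to the norm.

- **Step 3. Creation and annihilation (Lemma 3.1, Proposition 4.2).** An edge either inserts almost all of $g(xy)$ into $Q$, or cancels almost all of it, or does some of each. Edges of the third kind are negligible. Those of the first kind form almost isometric operators with almost orthogonal ranges. This rests on a Diophantine estimate for the ratio of two entries in one column.

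- **Step 4. Freeness (§4.3).** We correct these operators to exact isometries and compare them with free creation operators.

Studying a Gaussian matrix through its action on low-order subspaces of a Fock space is the method of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [2]. Shlyakhtenko [21] deduces strong convergence from approximate Cuntz relations for matrices with $q$-Gaussian entries. Our estimates by in-degrees and out-degrees are analogous to the flattening bounds in [3]. The new ingredients are the splitting according to divisibility and the arithmetic that controls it.

### 1.3. Discussion of the assumptions

1. **Condition (G1).** Monomials must be excluded, since they give matrices of rank one. Simplicity of the roots is a technical assumption, used to count solutions of congruences and to separate linear factors.

2. **Condition (G2).** It cannot simply be dropped, as the pair $g,4g$ shows. Dilations also create exact coincidences: row $2i$ of $[f(ij+2)]$ is $f(2)$ times row $i$ of $[f(ij+1)]$. Any finitely many of the polynomials $(t+1)(t+k)$, $k\ge2$, satisfy the $G$-condition.

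3. **Condition (G3).** It is used only to handle square factors of $g(ij)$, and we do not know how to remove it. It imposes nothing in the Steinhaus case.

4. **Randomness.** The sign case is the usual model of the Liouville function, about which we prove nothing. Section 5 transfers Theorem 1.1 to Legendre symbols of almost all sufficiently large prime moduli.

## 2. Preliminaries

Fix $g_1,\dots,g_r$ satisfying the $G$-condition, and let $d$ be their largest degree. We may assume that their leading coefficients are positive. We always take $n$ large, so that
$$k/2\le g_a(k)\le n^{2d+1}\qquad(n^{1/4}<k\le n^2).\tag{2.1}$$
Implied constants may depend on all fixed data. We write $X\lessapprox Y$ if $X\ll_\varepsilon n^\varepsilon Y$ for every $\varepsilon>0$. The *divisor bound* says that a nonzero integer of size $n^{O(1)}$ has $\lessapprox1$ divisors. The number of distinct prime factors of $k$ is $\omega(k)$, and $v_p$ is the $p$-adic valuation.

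### 2.1. The Schur test

Given a collection of directed edges, possibly repeated and each carrying a weight of modulus at most one, consider the corresponding weighted adjacency operator. If at most $F$ edges leave any vertex and at most $B$ edges enter any vertex, then by the Cauchy–Schwarz inequality
$$\text{the operator has norm at most }\sqrt{FB}.\tag{2.2}$$
The letters $F$ and $B$ will denote these two maximal degrees for the collection under discussion.

### 2.2. Solutions of congruences

Let $g$ satisfy (G1). Uniformly in $x\geq 1$, $Y\ge1$ and $u\le n^{O(1)}$,
$$\#\{y\le Y:\ u\mid g(xy)\}\lessapprox Y/u+1.\tag{2.3}$$
Indeed, $g$ has boundedly many roots modulo each prime power [15], so it has $\lessapprox1$ roots modulo $u$. If a solution $y$ exists, then $\gcd(x,u)$ divides $g(0)$. Each root therefore gives at most $|g(0)|$ classes $y \bmod u$.

Next, fix an integer $\mu\ne0$. Uniformly in $u$ and in $x\le n$,
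$$\#\{z\bmod x:\ uz^2\equiv\mu\pmod x\}\le4^{\omega(x)}|\mu|\lessapprox1.\tag{2.4}$$
To see this, work modulo $p^e$ and put $v=v_p(\mu)$. If $e\le v$, there are at most $p^v$ classes. Otherwise we cancel $p^v$ and use the fact that a unit has at most four square roots. This leaves at most $4p^v$ classes.

We need one deeper estimate, and only in the sign case. It is due to Heath-Brown [12] and Pierce [18, Theorem 4]. We quote it in the form of [17, Lemma 1.3], with exponents $(1,-2)$.

**Lemma 2.1.** *Let $q$ be squarefree, $\gcd(b,q)=1$, $1<V<q^{3/4}$ and $1<Z<q/2$. Then*
$$\#\{1\le v\le V,\ 1\le z\le Z:\ vz^2\equiv b\pmod q\}\ll_\varepsilon V^{2/3}Z^{1/4}q^\varepsilon.$$

### 2.3. Isometries with orthogonal ranges

A *letter* is a pair $\alpha=(a,\sigma)$ with $a\in[r]$. In the Steinhaus case $\sigma=\pm1$ and $\bar\alpha=(a,-\sigma)$. In the sign case $\sigma=1$ and $\bar\alpha=\alpha$. Let $\mathcal A$ be the set of letters.

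Let $L_\alpha$ be the left creation operators on the full Fock space over $\mathbb C^{\mathcal A}$. The operators $L_\alpha+L_{\bar\alpha}^*$ with $\alpha=(a,1)$, together with the vacuum state, realize $(\mathbf s,\tau)$; see [16, Lecture 7].

**Lemma 2.2.** *Let $W_\alpha$, $\alpha\in\mathcal A$, be operators on a Hilbert space with $W_\alpha^*W_\beta=\delta_{\alpha\beta}I$. Put $S_\alpha=W_\alpha+W_{\bar\alpha}^*$ and $\mathbf S=(S_{(a,1)})_{a\le r}$. For every $*$-polynomial $P$:*

1. *$\|P(\mathbf S)\|\le\|P(\mathbf s)\|$.*
2. *$P(\mathbf S)-\tau(P(\mathbf s))I$ is a linear combination, depending only on $P$, of words in the $W_\alpha,W_\alpha^*$ that begin with some $W_\alpha$ or end with some $W_\alpha^*$.*

*Proof.* By the theorems of Coburn [8] and Cuntz [9], finitely many isometries whose ranges are orthogonal and do not span the space generate a $C^*$-algebra canonically isomorphic to $C^*(L_\alpha)$. Applying this to $W_\alpha\oplus L_\alpha$ gives (1).

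For (2), use the relations to remove every factor $W_\alpha^*W_\beta$. The same reduction applied to the $L_\alpha$ identifies the constant term as $\tau(P(\mathbf s))$. ∎

### 2.4. The moment method

Let $\Gamma$ be the multiplicative group $\mathbb Q_{>0}$ in the Steinhaus case, and its quotient by the squares in the sign case. The *support* of $Q\in\Gamma$ is the set of primes occurring in $Q$ with nonzero exponent, or with odd exponent in the sign case.

The variables $f(Q)$, $Q\in\Gamma$, are orthonormal. We identify the basis vector $\mathbf e_{x,Q}$ of $\mathcal H=\ell^2([n]\times\Gamma)$ with the random vector $f(Q)\mathbf e_x\in\mathbb C^n$. Random matrices then act on $\mathcal H$ by multiplication. An entry $f(G)$ in position $(y,x)$ corresponds to the edges $(x,Q)\to(y,QG)$, $Q\in\Gamma$.

Let $\Gamma_j$ be the set of products of at most $j$ factors $g_a(k)^{\pm1}$ with $n^{1/4}<k\le n^2$, and put $\mathcal H_j=\ell^2([n]\times\Gamma_j)$.

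**Lemma 2.3.** *Let $M$ be an $n\times n$ matrix whose entries are linear combinations of the $f(Q)$, $Q\in\Gamma_D$. If $\|M|_{\mathcal H_{Dq}}\|\le\rho$, then*
$$\mathbb E\|M\|^{2q}\le\mathbb E\,\mathrm{Tr}(M^*M)^q\le n\rho^{2q}.$$

*Proof.* Both $M$ and $M^*$ map $\mathcal H_j$ into $\mathcal H_{j+D}$. By duality, $M^*$ has norm at most $\rho$ on $\mathcal H_{D(q-1)}$. The expected trace equals $\sum_x\|\cdots MM^*M\mathbf e_{x,1}\|^2$, with $q$ alternating factors, and each term is at most $\rho^{2q}$. ∎

## 3. Some arithmetic on the multiplication table

### 3.1. The ratio of two entries in a column

Fix $a,b\in[r]$. A *triple* is a point $(x,y,x')\in[n]^3$ with $xy,x'y>n^{1/4}$. It is *trivial* if $a=b$ and $x=x'$. To a triple we attach the coprime positive integers $m,w$ defined by
$$\frac{g_b(xy)}{g_a(x'y)}=\frac mw.\tag{3.1}$$
Put $\gamma=1/(4d)$.

**Lemma 3.1.**

1. *There are $\lessapprox n$ triples with given $(x,w)$, and $\lessapprox n$ with given $(x',m)$.*
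2. *The non-trivial triples can be divided into two classes. The first has $O(n^{1-\gamma})$ members with any given $(x,w)$. The second has $O(n^{1-\gamma})$ members with any given $(x',m)$.*

*Proof.* The setting is symmetric under $(a,x',w)\leftrightarrow(b,x,m)$.

Given $x,w,y$, the integer $g_a(x'y)/w$ divides $g_b(xy)$. Hence there are $\lessapprox1$ values of $x'$, which proves (1).

Reducing $mg_a(x'y)=wg_b(xy)$ modulo $y$ gives an integer $\ell$ with
$$mg_a(0)-wg_b(0)=\ell y.\tag{3.2}$$
Write $d_a,d_b$ for the degrees. The first class consists of the non-trivial triples in the two cases below, which we count for fixed $(x,w)$. Every other non-trivial triple falls into one of these cases after applying the symmetry.

*Case 1: $\ell\ne0$ and $m\le w$.* Suppose first that $w\ge n^{4/3}$. Since $w\mid g_a(x'y)$, (2.3) leaves $\lessapprox n^{2/3}$ values of the product $x'y\le n^2$. Each has $\lessapprox1$ factorizations. Also, by the proof of (1), there are $\lessapprox n^{2/3}$ triples with $y\le n^{2/3}$.

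There remain the triples with $w<n^{4/3}$ and $y>n^{2/3}$. For these, (3.2) gives $|\ell|\ll w/y\le n^{2/3}$. Fix $\ell$ and consider the integer
$$N=\ell^{d_b}g_b\big(-xwg_b(0)/\ell\big).$$
We have $m\mid g_b(xy)$ and $\ell y\equiv-wg_b(0)\pmod m$, so $m\mid N$. The argument of $g_b$ has modulus $\gg y>n^{2/3}$, so it is not a root, and $0<|N|\le n^{O(1)}$. Thus there are $\lessapprox1$ values of $m$. Then (3.2) determines $y$, and (3.1) leaves at most $d$ values of $x'$. Case 1 therefore contributes $\lessapprox n^{2/3}$ triples.

*Case 2: $\ell=0$ and $d_b\le d_a$.* Now
$$g_b(xy)=\lambda g_a(x'y),\qquad\lambda=g_b(0)/g_a(0).\tag{3.3}$$
Each $y$ allows at most $d$ values of $x'$. Each $x'$ also allows at most $d$ values of $y$. Otherwise (3.3) would be an identity in $y$, and (G2) would give $a=b$. Then $\lambda=1$ and $x=x'$, so the triple would be trivial.

If $d_b<d_a$, comparing sizes in (3.3) gives $x'y\ll n^{2-2/d}$. One of $x',y$ is then $O(n^{1-1/d})$, and there are $O(n^{1-1/d})$ triples.

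If $d_b=d_a$, taking $d_a$-th roots gives $x'y=\rho_0xy+O(1)$ for a constant $\rho_0$. Hence $x'=\rho_0x+O(1)$, and there are $O(1)$ triples. ∎

### 3.2. Regular integers

Fix $A\ge1$ and set
$$\eta=\frac{\gamma}{100},\qquad K=\lceil(\log n)^{A+3}\rceil,\qquad J=\frac{\eta\log n}{(A+6)\log\log n}.$$
The *squarefull part* of a positive integer is the product of the prime powers $p^e$, $e\ge2$, that divide it exactly. An integer $k$ is *regular* if $n^{1/4}<k\le n^2$ and, for every $a$:

- $\omega(g_a(k))\le J$;
- in the sign case, the squarefull part of $g_a(k)$ is at most $n^\eta$.

Let $\mathcal D(Q)$ be the set of positive integers $u\le n^{2d+1}$ with at most $J$ distinct prime factors, all in the support of $Q$. If $Q\in\Gamma_{K+1}$, only $O(K\log^2n)$ prime powers are available to form such a $u$. Hence
$$|\mathcal D(Q)|\le(\log n)^{(A+6)J}=n^\eta\qquad(Q\in\Gamma_{K+1}).\tag{3.4}$$

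In the sign case, each $g=g_a$ factors over $\mathbb Z$ as $c_0\prod_i(\lambda_it+\mu_i)$, with $c_0,\lambda_i\ge1$ and $\mu_i\neq0$. Put
$$\Delta=c_0\prod_{i<j}|\lambda_i\mu_j-\lambda_j\mu_i|\geq 1.\tag{3.5}$$
A prime not dividing $\Delta$ divides at most one of the numbers $\lambda_ik+\mu_i$.

**Lemma 3.2.** *There is $\delta=\delta(d,A)>0$ such that, for every $x\le n$, the product $xy$ is regular for all but at most $n^{1-\delta}$ values $y\le n$.*

*Proof.* At most $n^{1/4}$ values of $y$ have $xy\le n^{1/4}$. We exclude them and fix $g=g_a$.

Suppose that $\omega(g(xy))>J$, and let $j=\lfloor J/(2d+1)\rfloor$. By (2.1), the product $u$ of the $j$ smallest distinct prime factors of $g(xy)$ is at most $n$. Summing (2.3) over all possible $u$, the number of such $y$ is
$$\lessapprox\frac n{j!}\Big(\sum_{p\le n}\frac1p\Big)^j=n^{1-\eta/((2d+1)(A+6))+o(1)}.$$

Now consider the sign case. By (3.5), the squarefull part of $g(k)$ is at most a constant times the product of the squarefull parts of its linear factors. A squarefull number $S$ has a divisor $z^2$ with $z\ge S^{1/3}$. So if the second condition fails, some linear factor satisfies
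$$\lambda xy+\mu=uz^2,\qquad z\gg n^{\eta/(3d)}.$$
By (2.3), the values $z\le n^{7/8}$ account for $\lessapprox n^{1-\eta/(3d)}+n^{7/8}$ values of $y$.

If $z>n^{7/8}$, then $u\ll n^{1/4}$. For each $u$ we have $z\ll\sqrt{xn}$ and $uz^2\equiv\mu\pmod x$. By (2.4) there are $\lessapprox\sqrt n$ values of $z$. This accounts for $\lessapprox n^{3/4}$ values of $y$. ∎

## 4. Proofs of the theorems

### 4.1. Reduction to regular entries

**Proposition 4.1.** *Let $g$ be one of the $g_a$, and let $\delta>0$. There is $c=c(\delta)>0$ with the following property. Suppose that the deterministic weights $|\theta_{ij}|\le1$ have at most $n^{1-\delta}$ nonzero values in each row and each column. Then, uniformly in the weights, w.o.p.*
$$\big\|[\theta_{ij}f(g(ij))]_{i,j\le n}\big\|\le n^{1/2-c}.$$

*Proof.* By (2.2), the entries with $ij\le n^{1/4}$ contribute at most $n^{1/4}$, so we remove them. Put $\kappa=\min(\delta/2,10^{-3})$. We show that, for each fixed $j$, the remaining matrix has squared norm $\lessapprox n^{1-\kappa}$ on $\mathcal H_j$. Lemma 2.3, with arbitrarily large fixed moments, and Markov's inequality then give the result with $c=\kappa/5$.

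The edges to consider are $(x,Q)\to(y,Q')$ with $Q\in\Gamma_j$, $Q'=Qg(xy)$ and $\theta_{yx}\ne0$. Every collection of them has $F,B\le n^{1-\delta}$.

Let $|Q|$ be the product of the numerator and denominator of $Q$ in the Steinhaus case, and the squarefree integer representing $Q$ in the sign case. Both $|Q|$ and $|Q'|$ are at most $n^{O_j(1)}$, so they have $\lessapprox1$ divisors.

*The Steinhaus case.* Here $g(xy)$ divides $|Q||Q'|$. Write $g(xy)=uv$ with $u=\gcd(g(xy),|Q|)$, so that $v$ divides $|Q'|$. By (2.1), either $y\le u$ or $x\le2v$. By (2.3), the edges of the first kind have $F\lessapprox1$, and the others have $B\lessapprox1$. Now (2.2) gives the bound.

*The sign case.* Fix a linear factor $\lambda t+\mu$ of $g$. By (3.5), each prime dividing $\lambda xy+\mu$ to an odd power divides $\Delta|Q||Q'|$. For each edge we may therefore choose a factorization
$$\lambda xy+\mu=uvz^2,\qquad u\text{ divides }\Delta|Q|,\quad v\text{ divides }|Q'|.\tag{4.1}$$
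Divide the edges into $O(\log^5n)$ classes by requiring $x\in[X,2X)$, and likewise for $y,u,v,z$, where $X,Y,U,V,Z$ are powers of two. In a nonempty class, $UVZ^2\asymp XY$, and
$$
\begin{aligned}
F&\lessapprox\min\Big\{\frac YU+1,\ \ \frac YZ+Z,\ \ V\Big(\frac ZX+1\Big)\Big\},\\
B&\lessapprox\min\Big\{\frac XV+1,\ \ \frac XZ+Z,\ \ U\Big(\frac ZY+1\Big)\Big\}.
\end{aligned}\tag{4.2}
$$
For the first bound on $F$, choose $u$ and apply (2.3) to the linear factor. For the second, choose $z$ and apply (2.3) with modulus $z^2$. For the third, choose $u$ and $v$, count $z$ by (2.4), and recover $y$ from (4.1). The bounds on $B$ are symmetric.

A class with $FB\le n^{1-\kappa}$ is settled by (2.2). Suppose that $FB>n^{1-\kappa}$. Then $F,B\ge n^{\delta/2}$, so the first bounds in (4.2) give
$$n^{1-\kappa}\lessapprox XY/(UV)\asymp Z^2 .$$
The third bounds give
$$n^{1-\kappa}\lessapprox1+(X+Y)/Z+XY/Z^2 .$$
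The middle term is $\lessapprox n^{(1+\kappa)/2}$, so $n^{1-\kappa}\lessapprox XY/Z^2$. It follows that
$$n^{(1-\kappa)/2}\lessapprox Z\lessapprox n^{(1+\kappa)/2},\qquad n^{1-2\kappa}\lessapprox X,Y,\qquad UV\lessapprox n^{1+\kappa}.$$
In particular $2Z\le X,Y$. The second bounds now give $F,B\lessapprox n^{(1+\kappa)/2}$. Hence $n^{(1-3\kappa)/2}\lessapprox B\lessapprox U$, and so $V\lessapprox n^{(1+5\kappa)/2}$. We conclude that
$$F,\ B,\ 2V,\ 2Z\le n^{0.51}.\tag{4.3}$$

Write $x$ as a squarefree integer $x_0$ times a square. Call $x$ *good* if $x_0\ge n^{0.7}$, and *bad* otherwise.

For good $x$, put $q=x_0/\gcd(x_0,\mu)$. This is squarefree, coprime to $\mu$, and $\gg n^{0.7}$. By (4.1), $uvz^2\equiv\mu\pmod q$, so $u$ is invertible modulo $q$. For each $u$ we apply Lemma 2.1 with both ranges equal to $n^{0.51}<q^{3/4}$. The edges with good $x$ thus have $F\lessapprox n^{0.51\cdot11/12}$. Together with (4.3), this gives $FB\le n^{0.98}$ for these edges.

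The number of bad $x$ is at most $\sum_{x_0<n^{0.7}}\sqrt{n/x_0}\ll n^{0.85}$. Let $E$ be the operator of the edges in our class with bad $x$. Replace each target $(y,Q')$ by copies $(y,Q',v)$, one for each divisor $v$ of $|Q'|$, and send each edge to the copy given by (4.1). The resulting operator $\widetilde E$ satisfies $\|E\|\lessapprox\|\widetilde E\|$, by Cauchy–Schwarz and the divisor bound.

To estimate $\widetilde E^*\widetilde E$, fix $(x,Q)$ and count the pairs of edges
$$(x,Q)\to(y,Q',v)\leftarrow(x',Q'').$$
At most $n^{0.51}$ pairs have $x'=x$. Now fix a bad $x'\neq x$. Since $v$ divides both $\lambda xy+\mu$ and $\lambda x'y+\mu$, it divides $\mu(x'-x)$. So there are $\lessapprox1$ choices of $u$ and $v$ for the first edge. As $z<2Z\le x$, (2.4) leaves $\lessapprox1$ choices of $z$. These determine $y$, and hence the pair.

There are therefore $\lessapprox n^{0.85}$ pairs. The count is symmetric in the two ends, so (2.2) gives $\|\widetilde E\|^2\lessapprox n^{0.85}$. This completes the proof. ∎

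For $\alpha=(a,\sigma)$, let $T_\alpha$ be the matrix with entries $f(g_a(ij))^\sigma$ when $ij$ is regular, and $0$ otherwise. Then $T_\alpha^*=T_{\bar\alpha}$. Lemma 3.2 and Proposition 4.1 show that w.o.p.
$$\|H_n^{(a)}-T_{(a,1)}\|\le n^{1/2-c}.\tag{4.4}$$
From now on, $c>0$ depends only on $d$ and $A$, and may decrease from line to line.

### 4.2. Creation and annihilation operators

The edges of $T_\alpha$ are
$$(x,Q)\to(y,Q'),\qquad xy\text{ regular},\quad G=g_a(xy),\quad Q'=QG^\sigma .$$
For a positive integer $G$, let $G_Q$ be its largest divisor composed of primes in the support of $Q$.

Consider a prime factor of $G$ that lies in neither the support of $Q$ nor that of $Q'$. There is no such prime in the Steinhaus case, and in the sign case it has even exponent in $G$. Regularity therefore gives
$$G_Q\in\mathcal D(Q),\qquad G_{Q'}\in\mathcal D(Q'),\qquad G\le n^\eta\,G_Q\,G_{Q'}.\tag{4.5}$$

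Call the edge *rising* if $G_Q\le n^{10\eta}$, *falling* if $G_{Q'}\le n^{10\eta}$, and *mixed* if it is neither. No edge is both rising and falling, since $G\geq n^{1/4}/2>n^{21\eta}$.

Reversal turns the falling edges of $T_\alpha$ into the rising edges of $T_{\bar\alpha}$. If $R_\alpha$ and $M_\alpha$ are the operators of the rising and mixed edges, then on $\mathcal H$
$$T_\alpha=R_\alpha+R_{\bar\alpha}^*+M_\alpha.\tag{4.6}$$

**Proposition 4.2.** *Let $\xi,\zeta\in\mathcal H_K$ be unit vectors and let $\alpha,\beta\in\mathcal A$.*

1. *$\|M_\alpha\xi\|\le n^{1/2-c}$.*
2. *If $\xi$ is supported on $\{x\}\times\Gamma$ for a single $x$, then $\|R_\alpha^*\xi\|\le n^{1/2-c}$.*
3. *$|\langle R_\beta\xi,R_\alpha\zeta\rangle-n\delta_{\alpha\beta}\langle\xi,\zeta\rangle|\le n^{1-c}$.*

*Proof.* (1) By (2.3), (3.4) and (4.5), for $Q\in\Gamma_{K+1}$,
$$\#\{\text{non-rising edges of }T_\alpha\text{ leaving }(x,Q)\}\lessapprox n^{\eta}\cdot n^{1-10\eta}=n^{1-9\eta}.\tag{4.7}$$
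Applying this also to reversed edges, the mixed edges starting in $[n]\times\Gamma_K$ have $F,B\lessapprox n^{1-9\eta}$.

By (2.1) and (4.5), each of them satisfies $y\le G_Q$ or $x\le2n^\eta G_{Q'}$. Using (2.3) and (3.4) again, the edges of the first kind have $F\lessapprox n^\eta$, and the others have $B\lessapprox n^{2\eta}$. In both cases $FB\lessapprox n^{1-7\eta}$, and (2.2) applies.

(2) Put
$$\mathcal E(Q)=\{uu':\ u\in\mathcal D(Q),\ 1\le u'\le n^{11\eta}\}.$$
For $Q\in\Gamma_K$ this set has at most $n^{12\eta}$ elements. By (4.5), a falling edge leaving $(x,Q)$ has $G\in\mathcal E(Q)$, so $F\le dn^{12\eta}$. When $x$ is fixed, the target of an edge determines its source, so $B\le1$. Now use (2.2).

(3) Let $\alpha=(a,\sigma')$ and $\beta=(b,\sigma)$. The compression of $R_\alpha^*R_\beta$ to $\mathcal H_K$ counts the pairs of rising edges
$$(x,Q)\xrightarrow{\ \beta\ }(y,Q'')\xleftarrow{\ \alpha\ }(x',Q'),\qquad Q,Q'\in\Gamma_K .$$
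With $G=g_b(xy)$ and $G'=g_a(x'y)$, such a pair satisfies
$$QG^{\sigma}=Q'(G')^{\sigma'},\qquad G_Q\le n^{10\eta},\qquad G'_{Q'}\le n^{10\eta}.\tag{4.8}$$

*Non-trivial triples.* Let $G/G'=m/w$ as in (3.1). We claim that $w\in\mathcal E(Q)$.

Let $p\mid w$, so that $v_p(G')>v_p(G)$, and suppose that $p$ lies in neither the support of $Q$ nor that of $Q'$. In the Steinhaus case, (4.8) gives $v_p(G')=\pm v_p(G)$, which is impossible. In the sign case the two valuations have the same parity, so $p^2\mid G'$. Consequently
$$w/w_Q\le n^\eta G'_{Q'}\le n^{11\eta}.$$
Also $w_Q\in\mathcal D(Q)$, because $w\mid G'$. This proves the claim. By symmetry, $m\in\mathcal E(Q')$.

A pair of edges is determined by its triple together with either $Q$ or $Q'$. Regard it as a single edge from $(x,Q)$ to $(x',Q')$. For each of the two classes in Lemma 3.1 we obtain
$$FB\lessapprox n^{12\eta}n^{1-\gamma}\cdot n^{12\eta}n=n^{2-76\eta}.$$
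So the non-trivial triples contribute an operator of norm $\lessapprox n^{1-38\eta}$.

*Trivial triples.* Here $a=b$, $x=x'$ and $G=G'$. If $\alpha\neq\beta$, we are in the Steinhaus case and $Q'=QG^{\pm2}$. Then $G\le G_QG_{Q'}\le n^{20\eta}$, contrary to (2.1).

If $\alpha=\beta$, then $Q=Q'$. These pairs form a diagonal operator, whose entry at $(x,Q)$ is the number of rising edges leaving that vertex. By Lemma 3.2 and (4.7), this number is $n-O(n^{1-\delta}+n^{1-8\eta})$. ∎

### 4.3. Completion of the proofs

*Proof of Theorem 1.2.* Define
$$\mathbf R:\mathcal H_K^{\mathcal A}\to\mathcal H,\qquad(\xi_\alpha)\mapsto n^{-1/2}\sum_\alpha R_\alpha\xi_\alpha .$$
Proposition 4.2(3) gives $\|\mathbf R^*\mathbf R-I\|\ll n^{-c}$. Hence $W=\mathbf R(\mathbf R^*\mathbf R)^{-1/2}$ is an isometry with $\|W-\mathbf R\|\ll n^{-c}$.

Put $\mathcal H'=\mathcal H\oplus\ell^2(\mathbb N)$. Extend $W$ to an isometry $(\mathcal H')^{\mathcal A}\to\mathcal H'$ by mapping the orthogonal complement of $\mathcal H_K^{\mathcal A}$ isometrically into $\ell^2(\mathbb N)$. Its components $W_\alpha$ satisfy $W_\alpha^*W_\beta=\delta_{\alpha\beta}I$.

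The extension does not change $W^*$ on $\mathcal H$, and $R_\alpha^*$ maps $\mathcal H_{K-1}$ into $\mathcal H_K$. Therefore, for $\xi\in\mathcal H_{K-1}$,
$$\|(W_\alpha-n^{-1/2}R_\alpha)\xi\|+\|(W_\alpha^*-n^{-1/2}R_\alpha^*)\xi\|\ll n^{-c}\|\xi\|.\tag{4.9}$$
Define $S_\alpha$ and $\mathbf S$ as in Lemma 2.2, and put $\mathbf T=n^{-1/2}(T_{(a,1)})_{a\le r}$. By (4.6), (4.9) and Proposition 4.2(1), the operator $n^{-1/2}T_\alpha-S_\alpha$ has norm $O(n^{-c})$ on $\mathcal H_{K-1}$.

Let $P$ have degree at most $D\geq1$. In each monomial, replace the factors $n^{-1/2}T_\alpha$ by $S_\alpha$ one at a time, starting from the left. If the monomial acts on $\mathcal H_{K-D}$, each difference acts on a vector in $\mathcal H_{K-1}$. Since $\|S_\alpha\|\le2$, we obtain
$$\big\|(P(\mathbf T)-P(\mathbf S))|_{\mathcal H_{K-D}}\big\|\ll n^{-c}.\tag{4.10}$$

Take $q=\lfloor(\log n)^{A+2}\rfloor$, so that $Dq\le K-2D$. By (4.10), Lemma 2.2(1) and Lemma 2.3,
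$$\mathbb E\,\mathrm{Tr}\big(P(\mathbf T)^*P(\mathbf T)\big)^q\le n\big(\|P(\mathbf s)\|+O(n^{-c})\big)^{2q}.\tag{4.11}$$
Markov's inequality gives $\|P(\mathbf T)\|\le\|P(\mathbf s)\|+\frac12(\log n)^{-A}$ w.o.p.

Next fix $x$, and let $\xi,\zeta\in\mathcal H_{K-D}$ be unit vectors supported on $\{x\}\times\Gamma$. By Proposition 4.2(2) and (4.9), all the vectors $W_\alpha^*\xi$ and $W_\alpha^*\zeta$ have norm $O(n^{-c})$. Lemma 2.2(2) and (4.10) give
$$\big|\big\langle(P(\mathbf T)-\tau(P(\mathbf s)))\xi,\zeta\big\rangle\big|\ll n^{-c}.$$
Consider the random matrix with entry $P(\mathbf T)_{xx}-\tau(P(\mathbf s))$ at $(x,x)$ and zeros elsewhere. By the last display, it has norm $O(n^{-c})$ on $\mathcal H_{K-2D}$. Lemma 2.3 and a union bound over $x$ show that w.o.p.
$$\max_x|P(\mathbf T)_{xx}-\tau(P(\mathbf s))|\ll n^{-c}.$$

The norm bound already proved includes $\|T_\alpha\|\le3\sqrt n$ w.o.p. With (4.4), it gives $\|P(\mathbf H_n)-P(\mathbf T)\|\ll n^{-c}$ w.o.p. Both estimates of the theorem follow. For the first we take $A=1$, so that $c$ depends only on $d$.

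Almost sure convergence of traces now follows from the Borel–Cantelli lemma. Applied to $(P^*P)^k$, it gives
$$\liminf_n\|P(\mathbf H_n)\|\ge\tau\big((P(\mathbf s)^*P(\mathbf s))^k\big)^{1/(2k)}.$$
The right side tends to $\|P(\mathbf s)\|$ as $k\to\infty$, because $\tau$ is faithful. Approximating the coefficients by elements of $\mathbb Q(i)$ gives one event of probability one on which the convergence holds for every $P$. ∎

*Proof of Theorem 1.1.* Apply Theorem 1.2 with $r=1$ and $g_1(t)=t+h$. In the sign case the limit $s_1$ is semi-circular. In the Steinhaus case $H_n^{(1)}$ is symmetric, so $H_n=(H_n^{(1)}+H_n^{(1)*})/\sqrt2$. Its limit $(s_1+s_1^*)/\sqrt2$ is again standard semi-circular.

Thus, almost surely, every moment of $\widehat\mu(H_n/\sqrt n)$ converges to that of $\gamma_{sc}$, which implies weak convergence. Moreover $\|H_n\|/\sqrt n\to2$. Weak convergence produces eigenvalues near both $2$ and $-2$, and the assertion on the extreme eigenvalues follows. ∎

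*Proof of Theorem 1.3.* Take $r=1$ and $g_1=g$. By Lemma 3.2 and Proposition 4.1, we may restrict to regular entries. Use the splitting (4.6), now giving an edge from $x$ to $y$ the weight $\theta_{yx}$.

The Schur test allows such weights. So the bounds in Proposition 4.2 for mixed edges and for non-trivial triples remain valid. The trivial triples give a diagonal operator with entries at most $\sum_y|\theta_{yx}|^2$. Hence the rising part has norm at most
$$\max_x\Big(\sum_y|\theta_{yx}|^2\Big)^{1/2}+n^{1/2-c}$$
on $\mathcal H_K$.

The adjoint of the falling part is a rising operator with conjugate transposed weights. By duality, the falling part obeys the same bound on $\mathcal H_{K-1}$, with rows and columns exchanged. Add the three bounds, and apply Lemma 2.3 with $q=\lfloor(\log n)^{A+2}\rfloor$ and Markov's inequality. This proves the first assertion.

For the second, take $n=N$ and $\theta_{ij}=\mathbf 1_{i\le M}$, and use a union bound over $M$. ∎

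## 5. Examples and applications

Fix an integer $h\ge1$ throughout this section.

### 5.1. Cyclic products that are squares

**Corollary 5.1.** *There is an absolute constant $c>0$ such that, for every fixed $k\geq1$,*
$$\#\Big\{x\in[n]^k:\ \prod_{i\in\mathbb Z/k\mathbb Z}(x_ix_{i+1}+h)\text{ is a square}\Big\}=\big(m_k+O_{k,h}(n^{-c})\big)n^{k/2+1}.$$
*Here $m_k=0$ for odd $k$, and $m_{2j}=\frac1{j+1}\binom{2j}j$.*

*Proof.* In the sign case, the left side is $\mathbb E\,\mathrm{Tr}H_n^k$. Apply the first estimate of Theorem 1.2, and use $|\mathrm{Tr}H_n^k|\le n^k$ on the exceptional event. ∎

### 5.2. Legendre symbols

Let $d_{BL}$ be the bounded Lipschitz metric. For an odd prime $p$, put $H_{n,p}=\big[\big(\frac{ij+h}p\big)\big]_{i,j\le n}$.

**Corollary 5.2.** *Let $N\to\infty$, and let $n=n(N)$ satisfy $\log N\le n\le\exp((\log N)^{1/5})$. For every $\varepsilon>0$, all but a proportion $o(1)$ of the primes $p\le N$ satisfy*
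$$d_{BL}\big(\widehat\mu(H_{n,p}/\sqrt n),\gamma_{sc}\big)\le\varepsilon,\qquad\|H_{n,p}\|\le(2+\varepsilon)\sqrt n .$$

*Proof.* We may discard the primes $p\le n^2+h$. For the others, $H_{n,p}$ is the sign matrix $H_n$ with $f$ replaced by $\chi_p=(\frac\cdot p)$.

Let $\Phi(f)=\sum c_Qf(Q)$, where $Q$ runs over squarefree integers at most $N^{1/4}$. If $Q\ne Q'$, the Jacobi symbol $(\frac{QQ'}m)$, as a function of odd $m$, is a non-principal character modulo $4QQ'$. Its partial sums are therefore $O(N^{1/2})$. Hence
$$\sum_{2<p\le N}|\Phi(\chi_p)|^2\le\sum_{\substack{m\le N\\ m\text{ odd}}}\Big|\sum_Qc_Q\Big(\frac Qm\Big)\Big|^2\le\big(N+O(N^{3/4})\big)\sum_Q|c_Q|^2 .$$
As $\log N\le n$, the average of $|\Phi(\chi_p)|^2$ over these primes is $O(n\,\mathbb E|\Phi(f)|^2)$.

Take $A=1$ and let $T$ be the regular part of $H_n$. We apply this comparison to:

- the entries of $T^q$, with $q=\lfloor(\log n)^3\rfloor$;
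- the entries of $(H_n-T)^j$, with $j$ fixed and large;
- the variables $\big(\frac1n\mathrm{Tr}(H_n/\sqrt n)^k-m_k\big)^j$, with $k$ fixed.

Only integers $Q\le(n^2+h)^q\le N^{1/4}$ occur. The required expectations are bounded by (4.11), (4.4) and Theorem 1.2 respectively. In the last two cases we use the trivial polynomial bound on the exceptional event.

Markov's inequality absorbs the extra factor $n$. Thus, for all but a proportion $o(1)$ of the primes, we have $\|T\|\le(2+\varepsilon/2)\sqrt n$ and $\|H_{n,p}-T\|\le\varepsilon\sqrt n/2$, and any fixed number of moments are within $o(1)$ of the $m_k$. The method of moments completes the proof. ∎

### 5.3. Infinite Helson matrices

**Corollary 5.3.** *Let $(a_k)$ be nonnegative and non-increasing. In both the sign case and the Steinhaus case, the Helson matrix $[a_{ij}f(ij+h)]_{i,j\ge1}$ is almost surely compact on $\ell^2(\mathbb N)$ if $\sum a_k^2<\infty$. Otherwise it is unbounded.*

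*Proof.* If the sum diverges, the first row is not in $\ell^2$. Suppose that it converges, and consider the block $2^u\le i<2^{u+1}$, $2^v\le j<2^{v+1}$.

Apply Theorem 1.3 with $n=2^{\max(u,v)+1}$, and then the Borel–Cantelli lemma. Almost surely, there is a constant $C(f)$ such that every block has norm at most $C(f)\,a_{2^{u+v}}2^{\max(u,v)/2}$. The squares of these bounds have sum
$$\ll_f\sum_{k\geq0}2^ka_{2^k}^2<\infty.$$
The squared norm of a block matrix is at most the sum of the squared norms of its blocks. The matrix is therefore a norm limit of its finite corners. ∎

The shift is essential here. Without it, the matrix has the same norm as $[a_{ij}]$. For the square-summable sequence $a_k=k^{-1/2}(\log2k)^{-3/4}$ that norm is infinite, as testing on the vectors $(i^{-1/2})_{i\le n}$ shows.
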